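# The Hurst Exponent Near Zero: Exact Minimax Risk and Calibrated LEAF Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In simulations, calibrated wavelet estimators of the Hurst exponent $H$ of sampled fractional Brownian motion become markedly more accurate as $H$ decreases. We determine how far this improvement can go. When $H\to0$ and $NH\to\infty$, the local minimax mean squared error from $N$ observations is asymptotic to $H/N$, with constant exactly one. When $H$ is of order $1/N$, the optimal error is of order $1/N$.

The information comes from the departure of the wavelet energies from a power law, which is usually treated as a bias. A least squares fit to the whole log-energy or LEAF diagram has mean squared error $O(H/N+N^{-2})$ uniformly over $0\le H\le1/2$. With log-energy and the db2 wavelet, it is asymptotically within $7.2\%$ of the bound $H/N$. Calibrating only the Abry–Veitch slope loses an unbounded factor. Measurement noise reverses the picture: if its variance is unknown, even though it is known to tend to zero, the local minimax risk becomes $3/(4\pi^2NH)$.

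## 1 Introduction

Fractional Brownian motion (fBm) with a small Hurst exponent is a standard model for very rough signals, notably log-volatility. After centering and rescaling, it approaches a log-correlated field as $H\to0$ (Neuman and Rosenbaum, 2018). How precisely a small exponent can be measured is therefore a basic question about the model.

For fixed $H$ the answer is known. Likelihood methods are efficient, with error of order $N^{-1/2}$ (Dahlhaus, 1989; Lieberman et al., 2012). Information bounds and local asymptotic normality were established by Coeurjolly and Istas (2001), Cohen et al. (2013), and Brouste and Fukasawa (2018). Optimal rates or efficiency bounds under noise are due to Gloter and Hoffmann (2007), Szymanski (2022), Chigansky and Kleptsyna (2022), and Szymanski and Takabatake (2023), and Chong et al. (2022) treat rough volatility. These results keep $H$ fixed or in a compact subset of $(0,1)$.

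Our question comes from Lakmini and Vidakovic (2026), who introduced the Log-Energy with Adaptive Floor (LEAF) ordinates. For sampled fBm, the wavelet energies leave the ideal power law at fine scales, an effect related to the initialization problem of Veitch et al. (2000). Lakmini and Vidakovic remove the resulting bias by calibrating the fitted slope. At $N=1024$, the mean squared error of their calibrated log-energy estimator falls from $1.69\times10^{-3}$ at $H=0.5$ to $0.35\times10^{-3}$ at $H=0.1$. They trace this to the growing sensitivity of the expected slope to $H$. Their calibration grid ends at $0.01$.

We ask what happens beyond that point. Does the error keep falling, what is its optimal size, and can a logscale diagram attain it?

Two of our ingredients have precedents. Fitting model-implied wavelet variances goes back to Wornell and Oppenheim (1992) and underlies the generalized method of wavelet moments (Guerrier et al., 2013). Convergence at rate $N$ is familiar for a moving average at a unit root (Davis and Dunsmuir, 1996), and the increments of fBm converge to that process as $H\to0$. To our knowledge, the rates and constants below for the Hurst exponent are new.

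### 1.1 Contributions

Our first result is the exact local minimax risk as $H\to0$ (Theorem 1). It is $H/N$ for exact samples and $3/(4\pi^2NH)$ under vanishing noise of unknown variance. A small relative error thus requires $H\gg N^{-1}$ in the first case and $H\gg N^{-1/3}$ in the second.

The second is a single wavelet estimator that, for exact samples, has the optimal order of risk on all of $[0,1/2]$ (Theorem 2 and Corollary 1). It accepts log-energy or LEAF ordinates with either pilot, and it needs no simulation. We bound its asymptotic loss by an explicit constant, which is $1.072$ for db2 with log-energy. For comparison, Lakmini and Vidakovic report losses of $2.6$ to $5.1$ against the likelihood for their estimator on $0.1\le H\le0.9$.

The third shows that fitting the shape of the diagram matters (Theorem 3). Mean-only calibration of the Abry–Veitch slope has efficiency tending to zero. At $H=0$ its error is at least of order $N^{-1/2}(\log N)^{-2}$, against the attainable $N^{-1}$.

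Section 2 describes the model and the diagram near zero. Section 3 gives the minimax risks, Section 4 studies calibration, and Section 5 discusses the scope of the results. The longer proofs are in Appendix A and the numerical constants in Appendix B.

## 2 Setting and the logscale diagram near zero

We first extend the model to $H=0$, and then describe the fluctuations and the mean of the diagram. Logarithms are natural. Positive constants $c,C$ may depend on the wavelet, the ordinate and the finest fitted level, but not on $N$, $H$, $\sigma$ or $j$.

### 2.1 Sampled fBm

We observe the increments of
$$X_t=\sigma B_H(t)+\tau e_t,\qquad t=1,\dots,N,$$
where $\operatorname E\{B_H(t)-B_H(t')\}^2=|t-t'|^{2H}$ for $t\ne t'$. The parameters $H\in[0,1/2]$ and $\sigma>0$ are unknown. The process $B_0$ is Gaussian white noise of variance $1/2$, so the law of the increments is continuous at $H=0$. The $e_t$ are independent standard normal variables, independent of $B_H$. We take $\tau=0$ everywhere except in Theorem 1(b).

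For a vector $y$ with $\sum_ty_t=0$, put $\hat y(\omega)=\sum_ty_te^{it\omega}$. The spectral representation of fBm gives
$$\operatorname{Var}\Big(\sum_ty_tX_t\Big)=\int_{-\pi}^{\pi}|\hat y(\omega)|^2\{sF_H(\omega)+\tau^2\}\frac{d\omega}{2\pi},$$
where
$$s=\frac{\sigma^2\kappa_H}{2},\qquad \kappa_H=\frac{\Gamma(1+2H)\sin\pi H}{\pi H},\qquad F_H(\omega)=2\pi H\sum_{k\in\mathbb Z}|\omega+2\pi k|^{-1-2H},$$
with $\kappa_0=1$ and $F_0=1$. Separating the term $k=0$ yields
$$F_H(\omega)=A_H+HD_H(\omega)+2\pi H|\omega|^{-1-2H},\tag{1}$$
$$A_H=(2\pi)^{-2H}\,2H\zeta(1+2H),\qquad D_H(\omega)=2\pi\sum_{k\ne0}\big(|\omega+2\pi k|^{-1-2H}-|2\pi k|^{-1-2H}\big).$$
The function $A_H$ is smooth and positive on $[0,1/2]$, with $A_0=1$. By convexity $D_H\ge0$. Termwise differentiation shows that $D_H$ and its first two $H$-derivatives are uniformly bounded.

### 2.2 Wavelet coefficients and LEAF ordinates

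Let $\psi$ be a real orthonormal wavelet generated by finite filters, such as a Daubechies wavelet. The discrete filters at all levels $j\ge1$, with their shifts by multiples of $2^j$, have zero sum and are orthonormal in $\ell^2(\mathbb Z)$ (Daubechies, 1992).

We keep the $n_j=N2^{-j}+O(1)$ coefficients $d_{j,k}$ that do not touch the boundary. The fitted levels are $j_1\le j\le J$. Here $j_1$ is fixed and $J=\lfloor\log_2N\rfloor-J_0$, with $J_0$ fixed and large enough that $n_j\asymp N2^{-j}$.

If $\Psi_j$ is the frequency response at level $j$, then $\pi_j(d\omega)=|\Psi_j(\omega)|^2d\omega/2\pi$ is a probability measure. Define
$$v_j(h)=\int F_h\,d\pi_j,\qquad \mu_j(h)=\log v_j(h),\qquad Z_{j,k}=\frac{d_{j,k}}{\sqrt{sv_j(H)}}\sim N(0,1).$$

The ordinate $Y_j$ is either the log-energy $\log(n_j^{-1}\sum_kd_{j,k}^2)$ or the LEAF ordinate
$$Y_j=\frac1{n_j}\sum_k\log(d_{j,k}^2+\lambda\widehat\sigma_j^2),\qquad 0<\lambda<\infty.$$
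The pilot $\widehat\sigma_j^2$ is the mean of the $d_{j,k}^2$, or their median divided by the median $m_1$ of $\chi_1^2$. Lakmini and Vidakovic derived the influence function
$$\mathrm{IF}(z)=\log(z^2+\lambda)-b+w\phi(z),\qquad b=\operatorname E\log(Z^2+\lambda),\qquad w=\operatorname E\frac{\lambda}{Z^2+\lambda}.$$
For the mean pilot, $\phi(z)=z^2-1$. For the median pilot, $\phi(z)=(\frac12-\mathbb 1\{z^2\le m_1\})/\{m_1f_1(m_1)\}$, where $f_1$ is the $\chi^2_1$ density. For log-energy, $b=0$ and $\mathrm{IF}(z)=z^2-1$.

Write $V=\operatorname E\mathrm{IF}(Z)^2$, so that $2/V$ is the efficiency in their Table 1. We need their expansion uniformly over the dependent coefficients of fBm.

**Lemma 1 (Uniform expansion).** *Let $\varepsilon_j=Y_j-\log\{sv_j(H)\}-b$ and $z_j=\sqrt{n_j}\,\varepsilon_j$. Uniformly in $H\in[0,1/2]$, $j$ and $N$,*
$$\|z_j\|_{L^p}\le C_p\quad(p<\infty),\qquad \Big\|z_j-n_j^{-1/2}\sum_k\mathrm{IF}(Z_{j,k})\Big\|_{L^2}\le\epsilon(n_j),$$
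*where $\epsilon(n)$ is bounded and tends to zero.*

For $H\le1/8$, put $\beta_j=v_j(H)^{-2}\int F_H^2\,d\pi_j$. These numbers control the dependence both within and between levels.

**Lemma 2 (Variance across levels).** *For $H\le1/8$ and real $t_j$,*
$$\operatorname{Var}\Big\{\sum_jt_jn_j^{-1/2}\sum_k\mathrm{IF}(Z_{j,k})\Big\}\le V\sum_jt_j^2\beta_j.$$

*Proof.* Write $i=(j,k)$. Since the filters are orthonormal, Bessel's inequality gives
$$\sum_{i'}\operatorname{Cov}(d_i,d_{i'})^2\le s^2v_j^2\beta_j.\tag{2}$$
For an even function $f$ and a standard Gaussian pair with correlation $\rho$, the Hermite expansion gives
$$|\operatorname{Cov}\{f(Z),f(Z')\}|\le\rho^2\operatorname{Var}f(Z).\tag{3}$$
With $c_i=t_j/\sqrt{n_j}$ we have
$$|c_ic_{i'}|\rho_{ii'}^2\le\frac1{2s^2}\Big(\frac{c_i^2}{v_j^2}+\frac{c_{i'}^2}{v_{j'}^2}\Big)\operatorname{Cov}(d_i,d_{i'})^2.$$
Sum over $i,i'$ and apply (2) and (3). ∎

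### 2.3 The limiting diagram

**Proposition 1 (Shape and sensitivity).**

*(a) If $H\to0$ and $H2^j$ stays bounded, then for every wavelet as above,*
$$v_j(H)=1+(2\log2)H2^j+o(1).$$

*(b) Let $\ell_j(h)=\min(2^j,1/h)+j$. There is a fixed $j_*>j_1$ such that, on $[0,1/2]$,*
$$|\mu_j'|\le C\ell_j,\qquad |\mu_j''|\le C\ell_j^2\quad(j\ge1),\qquad \mu_j'-\mu_{j_1}'\ge c\ell_j\quad(j\ge j_*).$$

The diagram is therefore flat up to scales of order $1/H$, and then rises with slope near one in base-two coordinates. A change in $H$ barely alters that slope, but it moves the elbow. Roughly $NH$ coefficients lie near the elbow, which suggests a relative error of $(NH)^{-1/2}$.

## 3 The minimax risk near zero

This section confirms that order and finds the constant, with and without noise. Let $\eta=\eta_N\to0$ and $\delta=\delta_N\to0$ be positive sequences, and put $\Theta_N=[(1-\delta)\eta,(1+\delta)\eta]$. Define
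$$\mathcal R_N=\inf_{\widehat H}\ \sup_{H\in\Theta_N,\ \sigma>0,\ \tau=0}\operatorname E(\widehat H-H)^2,$$
where the infimum is over all estimators. Define $\mathcal R_N^{\rm noise}$ in the same way, with $\tau=0$ replaced by $\tau^2\le2\delta\sigma^2$.

**Theorem 1 (Exact local minimax risks).**

*(a) If $\delta^2N\eta\to\infty$, then*
$$\mathcal R_N\sim\frac{\eta}{N}.$$

*(b) If $\delta^2N\eta^3\to\infty$, then*
$$\mathcal R_N^{\rm noise}\sim\frac{3}{4\pi^2N\eta}.$$
*If instead $\delta^2N\eta^3$ is bounded, then $\mathcal R_N^{\rm noise}\asymp\delta^2\eta^2$, the order obtained without looking at the data.*

The divergence conditions say only that $\Theta_N$ is wide compared with the stated error.

The contrast between the two parts can be seen in the mean squared increment at lag $l$:
$$\sigma^2l^{2H}+2\tau^2=(\sigma^2+2\tau^2)+2H\sigma^2\log l+2H^2\sigma^2\log^2l+\cdots.$$
Without noise, the first two coefficients determine $H$. With unknown noise, the first no longer determines $\sigma^2$, and one must use the much smaller third coefficient.

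## 4 Calibrated estimation near zero

The estimators used to prove Theorem 1 depend on $\eta$. We now give one for exact samples that needs no such knowledge, and compare it with slope calibration.

### 4.1 Fitting the whole diagram

**Definition 1 (Diagram fit).** The estimator $\widehat H_{\rm FIT}$ is the smallest minimizer over $h\in[0,1/2]$ of
$$\min_{a\in\mathbb R}\ \sum_{j=j_1}^Jn_j\{Y_j-a-\mu_j(h)\}^2.$$

If $\psi_j$ is the level-$j$ filter, then
$$\kappa_hv_j(h)=-\sum_{t\ne t'}\psi_j(t)\psi_j(t')|t-t'|^{2h}.$$
The calibration curve is thus an explicit finite sum, and the same curve serves every ordinate.

**Theorem 2 (Uniform risk and efficiency).** *For log-energy, and for LEAF with either pilot, the following hold.*

*(a) There are $C$ and $N_0$ such that, for all $N\ge N_0$, $H\in[0,1/2]$ and $\sigma>0$,*
$$\operatorname E(\widehat H_{\rm FIT}-H)^2\le C\Big(\frac HN+\frac1{N^2}\Big).$$

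*(b) If $H=H_N\to0$ and $NH\to\infty$, then*
$$\limsup\frac NH\operatorname E(\widehat H_{\rm FIT}-H)^2\le(1+10^{-8})\,\frac V2\,K_\psi,$$
*where*
$$K_\psi=\frac23+\frac{\pi^2}{3\log^22}\int_{\mathbb R}\Big(\int_{-\infty}^x\psi\Big)^2dx.$$

The term $10^{-8}$ covers a periodic fluctuation in $\log_2H$ caused by the dyadic scales. The bound in (b) does not depend on $j_1$, so it survives the removal of any fixed number of fine levels.

| Wavelet | Log-energy | Mean pilot, $\lambda=0.5$ | Median pilot, $\lambda=0.096$ |
|---|---|---|---|
| Haar | 1.238 | 1.30 | 2.08 |
| db2 | 1.072 | 1.12 | 1.80 |

*Table 1. Upper bounds on the limiting ratio of the risk of $\widehat H_{\rm FIT}$ to $H/N$. The LEAF columns use the numerical values of $V$ from Lakmini and Vidakovic (2026).*

**Corollary 1 (Minimax order).** *Uniformly over $N\ge N_0$ and $1/N\le\eta\le1/2$,*
$$\inf_{\widehat H}\ \sup_{0\le H\le\eta,\ \sigma>0}\operatorname E(\widehat H-H)^2\asymp\frac\eta N,$$
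*and $\widehat H_{\rm FIT}$ attains this order for all $\eta$ simultaneously.*

### 4.2 Why calibrating the slope is not enough

Consider deterministic weights, possibly depending on $N$, such that
$$\sum_jq_j=0,\qquad\sum_jjq_j=1,\qquad|q_j|\le Cj2^{-j}.\tag{4}$$
The slope of any regression with weights comparable to $n_j$ has this form, including the Abry–Veitch slope (Veitch and Abry, 1999).

Let $G(h)=\sum_jq_j(Y_j-\operatorname E_hY_j)$, where $\operatorname E_h$ refers to unit-scale fBm with exponent $h$. Let $\widetilde H$ be any estimator that is a root of $G$ in $[0,1/2]$, or equals $0$ with $G(0)<0$, or equals $1/2$. This includes the mean-only estimator of Lakmini and Vidakovic with interior coefficients, exact calibration and search range $[0,1/2]$.

**Theorem 3 (Loss from slope calibration).** *If $H=H_N\to0$ and $\theta_0=\max(H,1/N)$, then for large $N$,*
$$\operatorname E(\widetilde H-H)^2\ge\frac{c}{N\log^4(1/\theta_0)}.$$
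*Consequently the ratio of its risk to that of $\widehat H_{\rm FIT}$ tends to infinity.*

The slope keeps most of its weight at the finest levels, while the informative levels move toward $\log_2(1/H)$.

## 5 Discussion

The distortion that biases logscale regression at small $H$ is also what makes small $H$ easy to estimate. For exact samples, the results support fitting the calibration curve at all available levels and letting the search range reach zero.

The gain depends on knowing that the flat part of the diagram belongs to the fBm. If measurement noise of unknown size may be present, Theorem 1(b) is the relevant benchmark, and estimation becomes harder as $H$ decreases. Standard errors from a noise-free calibration are then too optimistic.

The constants are limits. At $H=0.1$ and $N=1024$, the likelihood risk reported by Lakmini and Vidakovic is about $1.4H/N$. Theorem 3 is also asymptotic, and it does not conflict with their results for $H\ge0.1$. We have not analyzed their covariance-weighted estimator, whose weights depend on $h$, or the effect of boundary coefficients and outliers.

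## Appendix A Proofs

### Proof of Proposition 1

Let $M_0$ and $M_1$ be the normalized low-pass and high-pass transfer functions. Under $\pi_j$, the variable $\xi=2^j\omega$ has density
$$p_j(\xi)=\frac1{2\pi}|M_1(\xi/2)|^2\prod_{i=2}^j|M_0(2^{-i}\xi)|^2,\qquad|\xi|\le\pi2^j.$$
Thus $p_j\le C\min(1,\xi^2)$. Also $p_j\to|\hat\psi|^2/2\pi$ pointwise, and hence in $L^1$ by Scheffé's lemma. It follows that
$$L_j(p)=\int|\xi|^{-p}p_j(\xi)\,d\xi\ \longrightarrow\ L(p)=\int|\xi|^{-p}|\hat\psi(\xi)|^2\frac{d\xi}{2\pi},$$
together with the first two derivatives, uniformly on compact subsets of $0<p<3$.

By (1),
$$v_j(h)=\alpha_j(h)+hB_j(h),\qquad B_j(h)=2\pi\,2^{j(1+2h)}L_j(1+2h).$$
Here $\alpha_j\asymp1$, $\alpha_j(0)=1$, and $\alpha_j',\alpha_j''$ are uniformly bounded.

Every orthonormal wavelet satisfies $\sum_{j\in\mathbb Z}|\hat\psi(2^j\xi)|^2=1$ almost everywhere (Hernández and Weiss, 1996). Integrating against $d\xi/\xi$ over $[1,2]$ gives $L(1)=(\log2)/\pi$. Since $Hj\to0$ in (a), this proves (a).

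For (b), note that $(\log B_j)'=2j\log2+O(1)$ and $(\log B_j)''=O(1)$. Considering $h2^j\le1$ and $h2^j>1$ separately gives
$$B_j/v_j\asymp\min(2^j,1/h),\qquad (1+hj)\min(2^j,1/h)\asymp\ell_j.$$
Now
$$\mu_j'=\frac{\alpha_j'}{v_j}+\frac{B_j}{v_j}\{1+h(\log B_j)'\}.$$
Hence $|\mu_j'|\le C\ell_j$ for all $j$, and $\mu_j'-\mu_{j_1}'\ge c\ell_j-C$ for large $j$. The constant is absorbed because $\ell_j\ge j$. A second differentiation gives $|v_j''|/v_j\le Cj\ell_j$, so $|\mu_j''|\le C\ell_j^2$. ∎

### Proof of Lemma 1

*Step 1: correlations within a level.* For real $y_k$,
$$\operatorname{Var}\Big(\sum_ky_kZ_{j,k}\Big)=\frac1{v_j}\int|\hat y(\xi)|^2F_H(2^{-j}\xi)p_j(\xi)\,d\xi.$$
On $|\xi|>\pi$ we have $F_H(2^{-j}\xi)\le Cv_j$, and $\int|\hat y|^2p_j=\sum y_k^2$ by orthonormality. On $|\xi|\le\pi$ we have $F_H(2^{-j}\xi)p_j(\xi)\le Cv_j$, because $p_j\le C\xi^2$ and $H\le1/2$. The correlation matrix $R$ of the level therefore satisfies $R\le C_0I$.

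*Step 2: moments.* Drop the index $j$. Chen et al. (2015, Theorem 1) show that, for jointly Gaussian standard normal variables with $R\le C_0I$ and nonnegative measurable functions $g_k$,
$$\operatorname E\prod_kg_k(Z_k)\le\prod_k\{\operatorname Eg_k(Z)^{C_0}\}^{1/C_0}.$$
Chernoff bounds for independent averages therefore remain valid with $n/C_0$ in place of $n$.

Let $S$ be the pilot computed from the $Z_k$. The probability that $\log S$ lies beyond $x\ne0$, on the side away from zero, is at most
$$\exp\Big\{-\frac{n}{2C_0}(e^x-1-x)\Big\}\qquad\text{or}\qquad\{4P_x(1-P_x)\}^{n/(2C_0)}$$
for the mean and median pilots respectively, where $P_x=\Pr(Z^2\le m_1e^x)$. Both bounds are at most $\exp\{-cn\min(x^2,|x|)\}$. A bound of the same form holds for $n^{-1}\sum_k\log(Z_k^2+\lambda)-b$, since the summands have exponential moments.

The map $x\mapsto\log(z^2+\lambda e^x)$ has first and second derivatives bounded by one. The moment bounds follow.

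*Step 3: expansion.* By (3) and Step 1, every even $f$ satisfies
$$\operatorname{Var}\Big\{n^{-1/2}\sum_kf(Z_k)\Big\}\le C_0^2\operatorname{Var}f(Z).\tag{5}$$
We claim that $\sqrt n\log S=n^{-1/2}\sum_k\phi(Z_k)+o_p(1)$. This is immediate for the mean pilot.

For the median we use the argument of Ghosh (1971). Let $\mathbb F_n$ be the empirical distribution function of the $Z_k^2$. Apply (5) to the indicator that $z^2$ lies between $m_1$ and $m_1e^{x/\sqrt n}$. For fixed $x$ this gives
$$\sqrt n\{\mathbb F_n(m_1e^{x/\sqrt n})-\tfrac12\}=m_1f_1(m_1)\Big\{x-n^{-1/2}\sum_k\phi(Z_k)\Big\}+o_p(1).$$
The left side is monotone in $x$ and the normalized sum is tight, which proves the claim.

Also by (5), the average of $\lambda/(Z_k^2+\lambda)$ tends to $w$. Taylor expansion in $\log S$ now gives the asserted representation in probability, along any sequence of matrices $R\le C_0I$. The ordinate and the linear term have bounded fourth moments by the Chernoff bounds of Step 2. The convergence therefore holds in $L^2$, uniformly in $R$. For log-energy, $\varepsilon=\log S$ with the mean pilot. ∎

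### Proof of Theorem 1

Write $\omega=2\pi\eta u$, with $|u|\le1/(2\eta)$. Then (1) becomes
$$F_H=A_H+r(H)Q_H(u),\tag{6}$$
$$r(H)=\frac H\eta(2\pi\eta)^{-2H},\qquad Q_H(u)=|u|^{-1-2H}+\eta(2\pi\eta)^{2H}D_H(2\pi\eta u).$$
Uniformly on $\Theta_N$ we have $A_H\to1$, $r\to1$, $\eta r'\to1$, and
$$\partial_HQ_H=-2|u|^{-1-2H}\log|u|+O\{\eta\log(1/\eta)\}.\tag{7}$$
All limits below hold along arbitrary sequences of admissible parameters, and hence uniformly.

*Step 1: an information bound.* Consider a smooth one-parameter Gaussian family in which zero-sum contrasts have variance $\int|\hat y|^2F\,d\omega/2\pi$. Suppose that
$$c(1+|u|^{-1})\le F\le C(1+|u|^{-5/4}).\tag{8}$$
Choose contrasts $y_1,\dots,y_{N-1}$ that are orthonormal for this covariance, and put $\varphi=\dot F/F$ and $K=\sum_i|\hat y_i|^2$. By Bessel's inequality in $L^2(F\,d\omega/2\pi)$, the Fisher information satisfies
$$I=\frac12\sum_{i,k}|\langle\varphi\hat y_i,\hat y_k\rangle_F|^2\le\frac{N\eta}2\int\varphi^2\,\frac{FK}N\,du.\tag{9}$$
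Moreover $\int FK\,d\omega/2\pi=N-1$, and $K(\omega)$ is the supremum of $|\hat y(\omega)|^2/\|\hat y\|_F^2$ over complex zero-sum vectors.

We bound $K$ in two ways. Reproducing $\hat y$ by the Dirichlet kernel and applying Cauchy–Schwarz gives the classical inequality
$$K/N\le\Phi_N*(1/F),\tag{10}$$
where $\Phi_N$ is the Fejér kernel of unit mass. In the variable $u$, it is bounded by $C\min\{n,1/(nu^2)\}$, with $n=N\eta$. Since $1/F\le C\min(1,|u|^{2/3})$, we obtain
$$K/N\le C\min(1,\ |u|^{2/3}+n^{-2/3}).$$
The zero-sum condition gives $|\hat y(\omega)|\le|\omega|N^{3/2}\|y\|_2$, and hence also $K/N\le Cn^2u^2$.

Because $\min(n^{-2/3},n^2u^2)\le|u|^{1/2}$, these bounds imply, for every $n>0$,
$$FK/N\le C(1+|u|^{-3/4}).\tag{11}$$
If in addition $n\to\infty$ and $F\to1+1/|u|$ locally uniformly away from zero, then (10) gives
$$\limsup FK/N\le1\qquad(u\ne0).\tag{12}$$

*Step 2: lower bounds.* The van Trees inequality with a squared-cosine prior (Gill and Levit, 1995) bounds the maximal quadratic risk on an interval of half-length $\Delta$ from below by
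$$(\sup I+\pi^2/\Delta^2)^{-1}.\tag{13}$$

For (a), choose $\sigma$ as a function of $H$ so that $s=1$. Then $F=F_H$ satisfies (8). By (1), and because $\eta\le C/(1+|u|)$,
$$\eta|\varphi|\le C\,\frac{1+|\log|u||}{1+|u|},\qquad\eta\varphi\to\frac1{1+|u|}.\tag{14}$$
Equations (9), (11), (12) and the reverse Fatou lemma give
$$I\le\frac N{2\eta}\Big\{\int_{\mathbb R}\frac{du}{(1+|u|)^2}+o(1)\Big\}=\frac N\eta\{1+o(1)\}.$$
Now apply (13) with $\Delta=\delta\eta$.

For (b), let $t_0=\max_{\Theta_N}A_H/r(H)$, and choose
$$s=1/r(H),\qquad\tau^2=t_0-A_H/r(H).$$
The function $A_H/r(H)$ tends to one and has derivative $-\{1+o(1)\}/\eta$. Hence $0\le\tau^2/\sigma^2\le\delta\{1+o(1)\}$, and this curve is admissible. Along it, $F=sF_H+\tau^2=t_0+Q_H$, which satisfies (8).

The square of the remainder in (7) contributes $O\{N\eta^2\log^2(1/\eta)\}=o(N\eta)$ to (9). The cross term is then negligible by Cauchy–Schwarz. Therefore
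$$I\le\frac{N\eta}2\Big\{\int_{\mathbb R}\frac{4\log^2|u|}{(1+|u|)^2}\,du+o(1)\Big\}=\frac{4\pi^2}3N\eta\{1+o(1)\}.$$
Using only (11), we also have $I\le CN\eta$ without assuming $N\eta\to\infty$. Both lower bounds in (b) follow from (13). The constant estimator $\eta$ gives the upper bound in its last assertion.

*Step 3: filtered energies.* Let $\mathcal G$ be the real linear span of the functions $|\hat f|^2$, where $f\in C_c^\infty(0,\infty)$ is real, $\int f=0$, and $\hat f(u)=\int f(x)e^{2\pi iux}dx$. Let $\mathcal G_0=\{g\in\mathcal G:\int g=0\}$, and put
$$\|g\|^2=\int g(u)^2(1+1/|u|)^2\,du.$$

Discretize $f$ by $f_l=\int_{\eta l}^{\eta(l+1)}f$, and let $\hat f_\eta(u)=\sum_lf_le^{2\pi i\eta lu}$ on $|u|\le1/(2\eta)$. Then $\hat f_\eta\to\hat f$ pointwise. The identity $\sum f_l=0$ and summation by parts give $|\hat f_\eta|\le C\min(|u|,1/|u|)$. Define
$$S_f=\frac1{\eta N'}\sum_{t=1}^{N'}\Big(\sum_lf_lX_{t+l}\Big)^2,$$
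where $N'=N-O(1/\eta)\sim N$ is common to the finitely many filters in use.

For $g=\sum_ia_i|\hat f_i|^2\in\mathcal G_0$, put
$$a_{i,\eta}=a_i\frac{\int|\hat f_i|^2}{\int|\hat f_{i,\eta}|^2},\qquad g_\eta=\sum_ia_{i,\eta}|\hat f_{i,\eta}|^2,\qquad T_g=\sum_ia_{i,\eta}S_{f_i}.$$
Since $\int g_\eta=0$, both $A_H$ and the noise drop out of the mean:
$$\operatorname ET_g=s\,r(H)\,m_g(H),\qquad m_g(H)=\int g_\eta Q_H\,du.$$
Dominated convergence and (7) give
$$m_g\to\int\frac{g(u)}{|u|}\,du,\qquad m_g'\to-2\int\frac{g(u)\log|u|}{|u|}\,du.$$

For two filters, let $\chi_\eta=\hat f_{1,\eta}\overline{\hat f_{2,\eta}}\,(F_H+\tau^2/s)$. The Gaussian fourth-moment formula and Parseval's identity give
$$\operatorname{Cov}(S_{f_1},S_{f_2})=\frac{2s^2}{\eta N'}\langle\chi_\eta,\Phi_{N'}*\chi_\eta\rangle_{L^2(du)}.$$
By dominated convergence, $\chi_\eta\to\hat f_1\overline{\hat f_2}(1+1/|u|)$ in $L^2$. The kernel is an approximate identity because $N\eta\to\infty$. Thus, for $g\ne0$,
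$$\operatorname{Var}T_g\sim\frac{\sigma^4\|g\|^2}{2N\eta}.\tag{15}$$

*Step 4: density.* The space $\mathcal G_0$ is dense among even functions of finite norm. To see this, let such a function $y$ be orthogonal to $\mathcal G_0$. Then there is a constant $a$ with $\langle g,y\rangle=a\int g$ on $\mathcal G$.

Apply this identity to $f$ and to $f+f(\cdot-x)$ for all $x>0$. It shows that the integrable even function $|\hat f|^2\{y(1+1/|u|)^2-a\}$ has zero Fourier transform. For $f\ne0$, the analytic function $\hat f$ is nonzero almost everywhere, so $y=a(1+1/|u|)^{-2}$. This has finite norm only if $a=0$.

*Step 5: upper bounds.* In each case we choose a statistic $U$ with $\operatorname ET_g=\Lambda(H)\operatorname EU$, where $\Lambda$ is known and $\Lambda'$ is asymptotic to a single nonzero value throughout $\Theta_N$. We estimate $H$ by the point of $\Theta_N$ that minimizes $|T_g/U-\Lambda(h)|$.

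Both choices will satisfy $\operatorname{Var}(U/\operatorname EU)=O\{1/(N\eta)\}$. For fixed $\epsilon>0$, the event $|U/\operatorname EU-1|>\epsilon$ therefore contributes only $O(\delta^2\eta/N)$ to the risk. Letting $\epsilon$ decrease to zero gives
$$\operatorname E(\widehat H-H)^2\le\{1+o(1)\}\frac{\operatorname{Var}\{T_g-\Lambda(H)U\}}{\{\Lambda'(H)\operatorname EU\}^2}+o(\eta/N).\tag{16}$$

For (a), let $U$ be the mean squared lag-one increment. Then $\operatorname EU=\sigma^2$, and $\operatorname{Var}U\le C\sigma^4/N$ because the increments have bounded spectral density. Here $\Lambda(h)=\kappa_hr(h)m_g(h)/2$ is bounded, and $2\eta\Lambda'\to\int g/|u|$. By (15), the leading term of (16) is
$$\frac{2\eta}N\,\frac{\|g\|^2}{(\int g/|u|)^2}.$$
The functional $\int g/|u|$ is continuous in $\|\cdot\|$. By Step 4, we may let $g$ approach $|u|/(1+|u|)^2$, for which $\|g\|^2=\int g/|u|=2$. This gives $\eta/N$.

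For (b), fix $g_0\in\mathcal G_0$ with $\int g_0/|u|=1$, and let $U=T_{g_0}$. Take $g$ with $\int g/|u|=0$. Then $\Lambda=m_g/m_{g_0}\to0$, $\Lambda'\to-2\int g\log|u|/|u|$, and $\operatorname EU\sim\sigma^2/2$. The leading term of (16) is
$$\frac1{2N\eta}\,\frac{\|g\|^2}{(\int g\log|u|/|u|)^2}.$$
The function $g_*(u)=|u|\log|u|/(1+|u|)^2$ satisfies
$$\int\frac{g_*}{|u|}=0,\qquad\|g_*\|^2=\int\frac{g_*\log|u|}{|u|}=\frac{2\pi^2}3.$$
Both linear functionals are continuous. Approximate $g_*$ in $\mathcal G_0$, and subtract a vanishing multiple of $g_0$ to retain the constraint. This gives $3/(4\pi^2N\eta)$. ∎

### Proof of Theorem 2

For vectors indexed by the fitted levels, let $\bar y$ be the mean with weights $n_j$. Put $\langle y,y'\rangle=\sum_jn_j(y_j-\bar y)y_j'$, with seminorm $\|\cdot\|$. Write
$$\widehat H=\widehat H_{\rm FIT},\qquad\Delta(h)=\mu(h)-\mu(H),\qquad\theta(h)=\max(h,H,1/N).$$
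The definition of $\widehat H$ gives
$$\|\Delta(\widehat H)\|^2\le2\langle\Delta(\widehat H),\varepsilon\rangle.\tag{17}$$

*Step 1: separation.* Given $\theta=\theta(h)$, choose $j\in[j_*,J]$ with $2^j\asymp1/\theta$. This is possible for $N\ge N_0$. Proposition 1(b) gives $|\Delta_j-\Delta_{j_1}|\ge c|h-H|/\theta$. Both $n_j$ and $n_{j_1}$ are at least $cN\theta$, so
$$\|\Delta(h)\|^2\ge c(h-H)^2N/\theta.\tag{18}$$

*Step 2: a summable envelope.* Since $\ell_j$ is nonincreasing, its average between $h$ and $H$ is at most its average over $[0,\max(h,H)]$. With $x=2^j\theta$, the latter is at most $2x/\theta$ if $x\le1$, and at most $(1+\log x)/\theta+j$ otherwise. Hence
$$|\Delta_j(h)|\le C|h-H|\,\theta^{-1}\min(x,x^{1/4}).\tag{19}$$

If a vector satisfies $|y_j|\le\theta^{-1}\min(x,x^{1/4})$ for all $j$, then
$$|\bar y|\le C\sum_{j\ge1}\min\{1,(2^j\theta)^{-3/4}\}\le C\log(1/\theta).$$
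It follows that
$$\sqrt{n_j}\,|y_j-\bar y|\le C\sqrt{N/\theta}\;e(2^j\theta),\qquad e(x)=\min(x,1/x)^{1/4}.\tag{20}$$

*Step 3: proof of (a).* Let $W(\theta)=\sum_je(2^j\theta)|z_j|$. By Lemma 1, $\|W(\theta)\|_{L^p}\le C_p$ for every deterministic $\theta$. Changing $\theta$ by a factor of at most two changes $W$ by a factor of at most two. Equations (17)–(20) give
$$|\widehat H-H|\le C\sqrt{\widehat\theta/N}\;W(\widehat\theta),\qquad\widehat\theta=\theta(\widehat H).$$

Put $\theta_0=\max(H,1/N)$. If $\widehat\theta\le2\theta_0$, the right side is at most $C\sqrt{\theta_0/N}\,W(\theta_0)$.

If $2^k\theta_0<\widehat\theta\le2^{k+1}\theta_0$ with $k\ge1$, then $\widehat H-H\ge\widehat\theta/2$. This forces $W(2^k\theta_0)\ge c(N2^k\theta_0)^{1/2}$, an event of probability at most $C(N2^k\theta_0)^{-5}$. Since $N\theta_0\ge1$,
$$\operatorname E(\widehat H-H)^4\le C\Big(\frac{\theta_0}N\Big)^2+C\sum_{k\ge1}\frac{(2^k\theta_0)^4}{(N2^k\theta_0)^5}\le C\Big(\frac{\theta_0}N\Big)^2.\tag{21}$$
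This proves (a).

*Step 4: linearization.* Under the conditions of (b), (21) gives $\widehat H/H\to1$ in probability. Define
$$t_j(h)=\sqrt{Hn_j/N}\,\{\mu_j'(h)-\overline{\mu'}(h)\},\qquad t_j=t_j(H).$$
For $h\in[H/2,2H]$ and $x=2^jH$, we have $\ell_j(h)\le CH^{-1}\min(x,x^{1/8})$. Applying (20) to $\mu'$ and $H\mu''$ gives
$$|t_j(h)|\le Ce(2^jH),\qquad|t_j(h)-t_j|\le C\frac{|h-H|}H\,e(2^jH).\tag{22}$$

With probability tending to one, $\widehat H$ is an interior minimum. Its first-order condition is
$$\sum_jt_j(\widehat H)z_j=\sqrt{N/H}\,(\widehat H-H)\sum_jt_j(\widehat H)\int_0^1t_j\{H+y(\widehat H-H)\}\,dy.$$
Letting $h\to H$ in (18) shows that $\sum t_j^2\ge c$. Hence
$$\sqrt{N/H}\,(\widehat H-H)=\frac{\sum_jt_jz_j}{\sum_jt_j^2}+o_p(1).$$
The fourth-moment bounds make the remainder negligible in $L^2$.

Levels with bounded $n_j$ have $2^jH\to\infty$. Thus (22) implies $\sum_j|t_j|\epsilon(n_j)\to0$, and Lemmas 1 and 2 give
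$$\frac NH\operatorname E(\widehat H-H)^2\le V\,\frac{\sum_jt_j^2\beta_j}{(\sum_jt_j^2)^2}+o(1).\tag{23}$$

*Step 5: the constant.* Let $x_j=(2\log2)H2^j$ and $\gamma=L(2)/L(1)^2-1\ge0$. For $x_j$ in a compact subset of $(0,\infty)$, the proof of Proposition 1 gives $H\mu_j'=x_j/(1+x_j)+o(1)$. Also $H\overline{\mu'}\to0$ and $n_j/(NH)=(2\log2)/x_j+o(1)$. Together with the square of (1), this gives
$$t_j^2=\frac{(2\log2)x_j}{(1+x_j)^2}+o(1),\qquad\beta_j=1+\frac{\gamma x_j^2}{(1+x_j)^2}+o(1).$$
The $\beta_j$ are uniformly bounded for $H\le1/8$, because $L_j(2+4H)$ is. The envelope (22) therefore controls the remaining levels. The right side of (23) equals
$$\frac V2\,\frac{S_1+\gamma S_3}{S_1^2}+o(1),\qquad S_m=\log2\sum_{j\in\mathbb Z}\frac{x_j^m}{(1+x_j)^{m+1}}.$$
Appendix B shows that $|S_1-1|<10^{-10}$ and $|S_3-1/3|<10^{-9}$. Finally, Plancherel's identity gives $L(2)=\int(\int_{-\infty}^x\psi)^2dx$, so $1+\gamma/3=K_\psi$. ∎

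### Proof of Corollary 1

Theorem 2(a) gives the upper bound. For $\eta\le1/8$ and $H\in[\eta/2,\eta]$, condition (8) and the inequality in (14) hold with absolute constants. Equations (9) and (11) then give $I\le CN/\eta$. Since $N\eta\ge1$, (13) bounds the risk below by $c\eta/N$. For $\eta>1/8$, restrict the parameter set to $[0,1/8]$. ∎

### Proof of Theorem 3

Let $W_N=\sqrt N\sum_jq_j\varepsilon_j$. By (4), $\sqrt{N/n_j}\,|q_j|\le Cj2^{-j/2}$, which is summable. Lemma 1 therefore gives
$$\operatorname EW_N^4\le C,\qquad\sup_h\sqrt N\sum_j|q_j|\,|\operatorname E_h\varepsilon_j|\to0.$$
In particular $\operatorname EW_N\to0$. Since $\sum q_j=0$, we also have, with a deterministic remainder uniform in $h$,
$$G(h)=N^{-1/2}W_N-\sum_jq_j\Delta_j(h)+o(N^{-1/2}).\tag{24}$$

We next show that $W_N$ does not degenerate. For fixed $j$, both $v_j$ and $\beta_j$ tend to one as $H\to0$. By (2), the sum of squared correlations between a coefficient at that level and all other coefficients tends to zero.

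Fix a large $m$. By (3) and Lemma 1, the part of $W_N$ from levels $j\le m$ has second moment at least
$$VN\sum_{j\le m}\frac{q_j^2}{n_j}-o(1)\ \ge\ c\,\frac{(\sum_{j\le m}jq_j)^2}{\sum_{j\ge1}j^22^{-j}}-o(1).$$
By (4), the first term on the right is bounded below independently of large $m$. The remaining part of $W_N$ has $L^2$ norm at most $C\sum_{j>m}j2^{-j/2}$. Thus $\liminf\operatorname EW_N^2>0$.

Hölder's inequality now gives $\operatorname E|W_N|\ge c$. Since $\operatorname EW_N\to0$, the Paley–Zygmund inequality applied to the positive part gives $\Pr(W_N\ge c)\ge c$ for large $N$.

Equations (4) and (19) imply, for all $h$,
$$\Big|\sum_jq_j\Delta_j(h)\Big|\le C|h-H|\sum_{j\ge1}j\min\{1,(2^j\theta(h))^{-3/4}\}\le C|h-H|\log^2(1/\theta_0).$$
Either $\widetilde H=1/2$ or $G(\widetilde H)\le0$. On the event $W_N\ge c$, both cases give
$$|\widetilde H-H|\ge\frac{c}{\sqrt N\log^2(1/\theta_0)},$$
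the second by (24). This proves the risk bound. By Theorem 2(a), the ratio of the two risks is at least $c/\{\theta_0\log^4(1/\theta_0)\}$, which tends to infinity. ∎

## Appendix B Numerical constants

**The dyadic sums.** The sums $S_1$ and $S_3$ are periodic in $\log_2H$. By Poisson summation, with $\nu_k=2\pi k/\log2$, their Fourier coefficients have moduli
$$|\Gamma(1+i\nu_k)\Gamma(1-i\nu_k)|=\frac{\pi\nu_k}{\sinh\pi\nu_k}\qquad\text{and}\qquad\frac{|\Gamma(3+i\nu_k)\Gamma(1-i\nu_k)|}{6}.$$
The constant terms are $1$ and $1/3$. For $k=\pm1$ the moduli are below $2.5\times10^{-11}$ and $3.5\times10^{-10}$. Each further term is smaller than the preceding one by a factor exceeding $10^{10}$.

**The wavelet integral.** Let $P$ be the autocorrelation of the scaling function. The autocorrelation of $\psi$ is $2P(2x)-P(x)$, so
$$L(2)=-\frac12\int|x|\{2P(2x)-P(x)\}\,dx=\frac14\int|x|P(x)\,dx.$$
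For Haar this is $1/12$.

For db2, $P(x)=\sum_la_lP(2x-l)$, with nonzero coefficients $a_0=1$, $a_{\pm1}=9/16$ and $a_{\pm3}=-1/16$. The numbers $u_k=\int|x-k|P(x)\,dx$ satisfy $4u_k=\sum_la_lu_{2k-l}$ and $u_{-k}=u_k$, with $u_k=|k|$ for $|k|\ge3$. Hence
$$8u_0=3u_1-1,\qquad28u_1=8u_2+11,\qquad64u_2=129-u_1.$$
These equations give $u_0=71/300$, so $L(2)=71/1200$ and $K_\psi=1.0718\ldots$
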